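# Server Placement and the Price of Anarchy Across Loads: An Entropy Law for Networked Computing Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** When servers sit at different distances from their users, the price of anarchy (PoA) of selfish server selection can be arbitrarily large at moderate load, even with two queues. We ask how much of the curve of PoA versus load can be spoiled by the placement of a given set of servers. We consider one group of nonatomic users and $n$ parallel servers whose sojourn times are positive, continuous, strictly increasing and unbounded at capacity. We prove that the supremum over placements of the load average of the logarithm of the PoA is exactly the Shannon entropy of the capacity shares, whatever the queueing model. Under every placement, the PoA exceeds $t$ on at most a fraction $en/t$ of the loads. We then allow congestible shared links. With one origin, one destination and $m$ links with positive, continuous, nondecreasing latencies, the geometric mean of the PoA over any load interval $(0,L]$ is at most $m$. On a series-parallel network with vertex set $V$, its supremum is exactly $m-|V|+2$. For $n$ M/M/1 servers, the worst geometric mean falls from $n$ to $(e^{-2}+o(1))\ln n$ when delays are equal, and we find its order for every bound on the delay spread.

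## I. Introduction

Latency-sensitive services can now run on machines located anywhere between the access network and a remote data center. A provider who deploys them decides where the servers go, and whether to dispatch tasks centrally or let users choose. Both decisions outlast any particular value of the offered traffic. The provider therefore needs to know the price of anarchy (PoA) [2] over the whole range of loads.

Mancuso et al. [1] studied this curve in a model where the latency of a server is a fixed network delay plus a load-dependent sojourn time. In their scenarios the PoA tends to be small away from overload, but the shape of the curve depends strongly on the delays. Their worst-case analysis concerns the peak of the curve for a given placement.

We ask a different question about the same model: *for a given set of servers, how bad can their placement make the curve as a whole?* Neither the peak nor the arithmetic mean gives an answer, since both are unbounded over placements as soon as there are two servers. However, high peaks have to be narrow, and this trade-off has an exact form.

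This paper makes three contributions. First, consider parallel servers whose sojourn times are positive, continuous, strictly increasing and unbounded at capacity. If $q_i$ are their capacity shares and $\eta(\rho)$ is the PoA at utilization $\rho$, we prove that
$$
\sup_{\text{placements}}\ \int_0^1\ln\eta(\rho)\,d\rho=-\sum_{i=1}^n q_i\ln q_i .
$$
Service time distributions and scheduling disciplines play no role. The identity is one case of an exact formula for a family of convex functionals of the curve, which also bounds the fraction of inefficient loads.

Second, we treat networks with one origin, one destination and $m$ congestible links with positive, continuous, nondecreasing latencies. Over any load interval $(0,L]$, the PoA has geometric mean at most $m$ and exceeds $t$ on at most a fraction $4em/t$ of the loads. We determine the worst geometric mean exactly for series-parallel networks, and within a factor of three for acyclic networks.

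Third, we quantify how much distance the worst case needs. For $n\ge2$ M/M/1 servers with total capacity times delay spread at most $\Delta$, the worst geometric mean is $\Theta(\min\{n,\ln(n+\Delta)\})$. We find the leading constant when $n\to\infty$ and $\ln(1+\Delta)=o(n)$.

Section II reviews earlier work. Section III proves the general results, and Section IV treats series-parallel networks and M/M/1 queues. Section V evaluates the formulas on examples, and Section VI concludes.

## II. Related Work

The comparison of selfish and optimal choices among unobservable queues goes back to Bell and Stidham [3]. Haviv and Roughgarden [4] and Wu and Starobinski [5] showed that the worst PoA of $n$ M/M/1 servers without fixed delays is $n$. With unrestricted latencies, two links already make the PoA unbounded [6], and so does an M/M/1 queue next to a nearly constant latency [7]. We show that the bound $n$ survives fixed delays, and any change of queueing model, as a bound on the geometric mean over loads.

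A second line of work regards the PoA as a function of demand. It converges to one in light and heavy traffic for polynomial latencies [9], while for general latencies its limit superior can be infinite on two links [8]. Cominetti et al. [10] locate its maxima for affine latencies, and Wang et al. [11] extend that analysis to demand vectors. These papers and [1] concern limits, regularity and peaks, whereas we bound the distribution of the values of the curve. Bounds under random demand [12], [13] are stated for restricted classes of latencies.

The closest result that we know is due to Friedman [14]; see also [15]. For a constant fraction of the loads in $[L/2,L]$, he bounds the PoA by a quantity logarithmic in the ratio between the equilibrium costs at $L$ and $L/2$. His bound does not depend on the size of the network. It does depend on the latencies, and placement alone makes it arbitrarily large for two M/M/1 servers. Our bounds in Section III depend only on the capacity shares or on the graph. We know of no earlier guarantee of this kind.

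We borrow three tools. The potential function is that of Beckmann et al. [16]. Lemma 2 is a variant of the distance-label cut argument of Roughgarden [17]. The upper bound in Theorem 1 rests on the principle that monotone rearrangement contracts differences [18], of which we prove the case that we need.

## III. General analysis

We write $|S|$ for Lebesgue measure, $x_+=\max\{x,0\}$, and $\ln^+x=(\ln x)_+$.

### A. Optimal allocation and Nash equilibrium point

A group of nonatomic users offers traffic $\Lambda$ to $n$ servers. Server $i$ has capacity $\mu_i$ and mean sojourn time $s_i:[0,\mu_i)\to(0,\infty)$. We assume that $s_i$ is continuous, strictly increasing and unbounded, as it is for M/M/1 and M/G/1 queues. Convexity is not needed.

A *placement* is a vector $\mathbf d\in[0,\infty)^n$ of fixed delays, and the latency of server $i$ is $\ell_i=d_i+s_i$. Put
$$
M=\sum_i\mu_i,\qquad q_i=\mu_i/M,\qquad \rho=\Lambda/M\in(0,1).
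$$

Let $C(\Lambda)$ be the minimum of $\sum_i x_i\ell_i(x_i)$ over allocations of total $\Lambda$. At the Nash equilibrium point (NEP), all active servers have a common latency $\alpha(\Lambda)$, and no server has a smaller one. The PoA and its geometric mean over loads are
$$
\eta=\frac{\Lambda\,\alpha(\Lambda)}{C(\Lambda)}\ge1,\qquad G=\exp\int_0^1\ln\eta\,d\rho .
$$

### B. Properties

Let $f=(f_i)$ be any family of continuous, strictly increasing, unbounded functions $f_i:[0,\mu_i)\to[0,\infty)$. Let $\alpha_f$ be the NEP latency when these are the latency functions. If that latency equals $a$, server $i$ carries traffic $|\{z:f_i(z)\le a\}|$. Hence
$$
F_f(a):=|\{\Lambda\in(0,M):\alpha_f(\Lambda)\le a\}|=\sum_i|\{z:f_i(z)\le a\}|. \tag{1}
$$

**Lemma 1.** *If two such families satisfy $f_i\le g_i$ for all $i$, then $\alpha_f\le\alpha_g$ and*
$$
\int_0^M\ln\frac{\alpha_g}{\alpha_f}\,d\Lambda=\sum_i\int_0^{\mu_i}\ln\frac{g_i}{f_i}\,dz .
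$$

*Proof.* By (1), $F_f\ge F_g$, so the inverse functions satisfy $\alpha_f\le\alpha_g$. For $0<x\le y$ we have $\ln(y/x)=\int_0^\infty\mathbf 1[x\le a<y]\,da/a$. By Tonelli's theorem and (1), both sides of the identity equal $\int_0^\infty(F_f-F_g)\,da/a$. ∎

We bound the optimal cost through the equilibrium of an auxiliary game, in which the first $\tau$ units of traffic at each server receive a discount. For $\tau>0$, let $\kappa_\tau$ be the NEP latency for
$$
\ell_i^\tau(z)=\min\{1,z/\tau\}\,\ell_i(z). \tag{2}
$$
Let $x$ be this NEP and let $y$ be the optimum of the original system at the same load. Some server has $y_i\ge x_i$, and so
$$
C\ge y_i\ell_i(y_i)\ge\tau\ell_i^\tau(y_i)\ge\tau\ell_i^\tau(x_i)\ge\tau\kappa_\tau. \tag{3}
$$

### C. Price of anarchy under the worst placement

**Theorem 1.** *Fix the servers. For every nondecreasing convex $\phi:[0,\infty)\to\mathbb R$,*
$$
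\sup_{\mathbf d}\int_0^1\phi\Big(\ln\frac{\eta}{\rho}\Big)d\rho=\sum_{i=1}^n\int_0^{q_i}\phi\Big(\ln\frac1z\Big)dz .
$$

*Proof.* Choose the unit of traffic so that $M=1$. Then $\eta/\rho=\alpha/C\ge1$. By (3) and $\kappa_\tau\le\alpha$, we have $\ln^+(\tau\eta/\rho)\le\ln(\alpha/\kappa_\tau)$. Lemma 1 gives, for every placement and every $\tau>0$,
$$
\int_0^1\ln^+\frac{\tau\eta}{\rho}\,d\rho\le\sum_i\int_0^{q_i}\ln^+\frac\tau z\,dz\le n\tau. \tag{4}
$$
With $\tau=e^{-u}$, the first inequality is the required upper bound for $\phi(v)=(v-u)_+$. Every nondecreasing convex $\phi$ has the form $\phi(v)=\phi(0)+\int(v-u)_+\,\nu(du)$ for a nonnegative measure $\nu$ on $[0,\infty)$. Integrating against $\nu$ proves the upper bound in general.

For the lower bound, take $d_i=R^i$ and let $R\to\infty$. Put $Q_j=q_1+\dots+q_j$, and fix $\rho=Q_{j-1}+z$ with $0<z<q_j$. The first $j-1$ servers cannot carry this load, so $\alpha\ge R^j$.

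For $j\ge2$ and small $\varepsilon>0$, send $z+\varepsilon$ to server $j$ and split the rest among servers $1,\dots,j-1$ in proportion to their capacities. All queues are stable, so $C\le(z+\varepsilon)R^j+O(R^{j-1})$. Since $\varepsilon$ is arbitrary,
$$
\liminf_{R\to\infty}\ \eta/\rho\ge1/z. \tag{5}
$$
For $j=1$, (5) follows from $\eta\ge1$. Fatou's lemma completes the proof. ∎

**Corollary 1 (entropy law).** *For any fixed servers,*
$$
\sup_{\mathbf d}\ \ln G=H(q):=-\sum_i q_i\ln q_i .
$$
*In particular $G\le n$, and the supremum equals $n$ exactly when all capacities are equal.*

*Proof.* Take $\phi(v)=v$, and use $\int_0^q\ln(1/z)\,dz=q-q\ln q$ on both sides. ∎

Similarly, $\phi(v)=e^{rv}$ with $0<r<1$ gives
$$
\sup_{\mathbf d}\int_0^1(\eta/\rho)^r\,d\rho=\frac{1}{1-r}\sum_i q_i^{1-r}.
$$
Thus every moment of $\eta$ of order $r<1$ is bounded over placements. The first moment is unbounded when $n\ge2$, by (5), Fatou's lemma and $\int_0^{q_2}(q_1+z)\,dz/z=\infty$.

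**Corollary 2.** *For every placement and every $t>0$, we have $|\{\rho:\eta>t\}|\le en/t$. For every $t\ge n\ge2$, some system of $n$ M/M/1 servers has $|\{\rho:\eta>t\}|\ge(n-1)/(2t)$.*

*Proof.* Take $\tau=e/t$ in (4). The integrand on the left is at least one wherever $\eta>t$.

For the second claim take $q_2=\dots=q_n=1/t$. By (5), $\liminf\eta>t$ whenever $j\ge2$ and $0<z<Q_{j-1}/(t-1)$, and this upper limit is at most $q_j$. These intervals have total length $(n-1)(1-\frac n{2t})/(t-1)>(n-1)/(2t)$. Take $R$ large. ∎

### D. Networks with shared links

Paths to different servers may share congestible links. We model this by a directed multigraph with vertex set $V$, $m$ links, one origin and one destination. A server is a link into the destination. A *path* is a simple origin–destination path, a flow is a nonnegative combination of paths, and $\operatorname{val}(x)$ is the value of the flow $x$.

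Each link latency $\ell_i:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing, and positive on $(0,\infty)$. At a NEP all used paths are shortest and have latency $\alpha$. We define $C$, $\eta$ and $\kappa_\tau$ as before, and put
$$
G_L=\exp\Big(\frac1L\int_0^L\ln\eta\,d\Lambda\Big).
$$

We use the following standard facts [16], [10, Sec. 2.1 and Prop. 3.1]. For continuous, nondecreasing, nonnegative latencies $f$, the NEPs at load $\Lambda$ are the flows of that value which minimize $\Phi_f(x)=\sum_i\int_0^{x_i}f_i$. They all have the same latency $\alpha_f(\Lambda)$, which is continuous and nondecreasing in $\Lambda>0$. The minimum of $\Phi_f$ is $\int_0^\Lambda\alpha_f$.

**Lemma 2.** *If $\operatorname{val}(y)\ge\Lambda>0$, then $\alpha_f(\Lambda)\le\sum_i f_i(y_i)$. In particular, $\tau\kappa_\tau\le C$.*

*Proof.* Let $x$ be a NEP at load $\Lambda$, and let $\pi_v$ be the distance from the origin to $v$ under the lengths $f_i(x_i)$. For $0\le\theta<\alpha_f(\Lambda)$, the set $\{v:\pi_v\le\theta\}$ contains the origin but not the destination. Distances do not decrease along links used by $x$, so no such link enters this set.

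Hence $x$ sends exactly $\Lambda$ over the links leaving the set, while $y$ sends at least $\Lambda$. Some leaving link $i=(v,w)$ therefore has $y_i\ge x_i$, and
$$
\pi_v\le\theta<\pi_w\le\pi_v+f_i(y_i).
$$
The intervals $[\pi_v,\pi_v+f_i(y_i))$, one per link, thus cover $[0,\alpha_f(\Lambda))$. This proves the first claim. For the second, take $f=\ell^\tau$ and let $y$ be optimal for $\ell$. ∎

The upper bounds below also cover queueing links, whose latency diverges at a finite capacity, provided that some flow $y$ of value $L$ has finite latencies. To see this, replace $\ell_i$ by $\min\{\ell_i,K\}$ with $K>\sum_i\ell_i(y_i)$. By Lemma 2, no link reaches latency $K$ under positive flow at a NEP of load at most $L$. Thus $\alpha$ is unchanged, while $C$ can only decrease.

Lemma 1 is no longer available. Link flows need not grow with the load, and by Braess's paradox a discount can raise the NEP latency. We compare truncated latencies instead.

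**Lemma 3.** *For $L,\tau>0$, let $D(a)=\int_0^L\big(\min\{\alpha,a\}-\min\{\kappa_\tau,a\}\big)\,d\Lambda$. Then*
$$
D(a)\ge0\ \text{ for all }a>0,\qquad\int_0^\infty D(a)\,\frac{da}{a^2}\le m\tau .
$$

*Proof.* For latencies $f$ as above, put $\Psi_f(a)=\int_0^L\min\{\alpha_f,a\}\,d\Lambda$. Since $\alpha_f$ is nondecreasing,
$$
\Psi_f(a)=\min_{\operatorname{val}(x)\le L}\big[\Phi_f(x)+a\,(L-\operatorname{val}(x))\big].
$$
The minimum is attained by a NEP $x$ of load $|\{\Lambda\in(0,L]:\alpha_f\le a\}|$. This flow is zero or has latency at most $a$. In either case, $f_i(z)\le a$ whenever $0<z<x_i$.

Suppose that $f\le g$. Then $\Psi_f\le\Psi_g$, and using $x$ as a candidate for $\Psi_g(a)$ gives
$$
\Psi_g(a)-\Psi_f(a)\le\sum_i\int_0^\infty(g_i-f_i)(z)\,\mathbf 1[f_i(z)\le a]\,dz .
$$
Integrating against $da/a^2$, we obtain
$$
\int_0^\infty(\Psi_g-\Psi_f)\frac{da}{a^2}\le\sum_i\int_0^\infty\Big(\frac{g_i}{f_i}-1\Big)dz. \tag{6}
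$$
For $N\ge2$, apply (6) to consecutive members of the chain $\min\{1,z/\tau\}^{j/N}\ell_i(z)$, $j=0,\dots,N$, and add. The differences of the $\Psi$'s are nonnegative and sum to $D$. The right sides sum to
$$
mN\int_0^\tau\big((\tau/z)^{1/N}-1\big)dz=m\tau\frac N{N-1}.
$$
Let $N\to\infty$. ∎

**Theorem 2.** *In every network as above, and for every $L>0$:*

*(a) $G_L\le m$.*

*(b) On every measurable $S\subseteq(0,L]$ with $|S|>0$, the geometric mean of $\eta$ is at most $4emL/|S|$. In particular, $|\{\Lambda\le L:\eta>t\}|\le4emL/t$ for all $t>0$.*

*Proof.* Write $\kappa=\kappa_\tau$, and take all sets of loads inside $(0,L]$. Since $D(a/2)\ge0$,
$$
D(a)\ge\int_{a/2}^a\big(|\{\alpha>b\}|-|\{\kappa>b\}|\big)db\ge\frac a2\big(|\{\alpha>a\}|-|\{\kappa>a/2\}|\big).
$$
The last two sets are nested, because $\alpha$ and $\kappa$ are nondecreasing. Together with $D(a)\ge0$, this yields $D(a)\ge\frac a2|\{2\kappa\le a<\alpha\}|$. Integrating against $da/a^2$ and using Lemma 3,
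$$
\int_0^L\ln^+\frac{\alpha}{2\kappa}\,d\Lambda\le2m\tau. \tag{7}
$$
By Lemma 2,
$$
\ln\eta\le\ln(\Lambda/\tau)+\ln(\alpha/\kappa). \tag{8}
$$
Hence $\int_S\ln\eta\le|S|\ln(2L/\tau)+2m\tau$. The choice $\tau=|S|/(2m)$ proves the first claim in (b), and $S=\{\eta>t\}$ gives the second.

For (a), use the identity
$$
\ln(x/y)=\int_0^\infty\big(\min\{x,a\}-\min\{y,a\}\big)\frac{da}{a^2}\qquad(x,y>0),
$$
whose integrand has constant sign in $a$. By (7), $\ln^+(\alpha/\kappa)$ is integrable, so we may exchange the integrals over $a$ and $\Lambda$. Lemma 3 then gives $\int_0^L\ln(\alpha/\kappa)\le m\tau$. By (8),
$$
\int_0^L\ln\eta\,d\Lambda\le L\ln(L/\tau)-L+m\tau. \tag{9}
$$
Take $\tau=L/m$. ∎

Parallel servers show that the constant in (a) cannot be reduced. For an individual network $\mathcal N$, let $\Gamma(\mathcal N)$ be the supremum of $G_L$ over all latencies and all $L$, and put
$$
k=m-|V|+2 .
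$$

**Theorem 3.** *If $\mathcal N$ is acyclic and every vertex and link lies on a path, then $k\le\Gamma(\mathcal N)\le\min\{m,3k-2\}$.*

*Proof.* If an internal vertex has degree two, merge its two links and add their latencies. This changes neither $k$ nor $\eta$. When no such vertex remains, $2m\ge3(|V|-2)+2=3(m-k)+2$, so $m\le3k-2$. Theorem 2 gives the upper bound.

For the lower bound we use an ear decomposition. Start with a path $P_1$ and any link $i_1$ on it. While some link is uncovered, choose an uncovered link $i_j$ with a covered tail. Continue from it until the first covered vertex, and complete this segment to a path $P_j$ using covered links. Each step adds one more link than it adds vertices. We thus obtain $P_1,\dots,P_k$, where $i_j$ lies on $P_j$ and on no earlier path.

Let $b_{ij}$ be the number of paths among $P_1,\dots,P_j$ that contain link $i$. Set
$$
\ell_i(z)=d_i+\sum_{j=1}^kR^{2j+1}(z-b_{ij})_+,
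$$
where $d_{i_j}=R^{2j}$ and $d_i=1$ on all other links. Fix $\Lambda=j-1+u$ with $0<u<1$ and $j\le k$. Sending one unit on each of $P_1,\dots,P_{j-1}$, and $u$ on $P_j$, shows that $C\le uR^{2j}+O(R^{2j-1})$.

Cut a topological order just after the tail of $i_j$. Every path crosses this cut exactly once, so the numbers $b_{ij}$ of the other cut links sum to $j-1$. If the NEP uses $i_j$, then $\alpha\ge R^{2j}$. Otherwise some cut link $i$ carries at least $b_{ij}+u/m$, and $\alpha\ge R^{2j+1}u/m$.

It follows that $\liminf_{R\to\infty}\eta\ge\Lambda/u$. By Fatou's lemma,
$$
\liminf_{R\to\infty}\ln G_k\ge\frac1k\int_0^k\ln\Lambda\,d\Lambda-\int_0^1\ln u\,du=\ln k .\qquad∎
$$

## IV. Special cases

### A. Series-parallel networks

These networks are built from single links by series and parallel composition. They include every distribution tree rooted at the users with one server at each of its $n$ leaves, in which case $k=n$.

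**Theorem 4.** *If $\mathcal N$ is series-parallel, then $\Gamma(\mathcal N)=m-|V|+2$.*

*Proof.* Theorem 3 gives the lower bound. For the upper bound, fix $L$ and add $(z-L)_+$ to every latency. This makes the latencies unbounded and changes nothing at loads up to $L$. Let $r=\alpha/\kappa_\tau$. We prove by induction that
$$
r(\Lambda)\ge\max\{1,\tau/\Lambda\},\qquad I:=\int_0^\infty\ln r\,d\Lambda\le k\tau. \tag{10}
$$
For a single link both are equalities.

In a series composition, $k=k_1+k_2-1$ and NEP latencies add. Hence $r$ lies between $r_1$ and $r_2$, which gives the first inequality. Moreover,
$$
\ln r\le\ln r_1+\ln r_2-\ln\min\{r_1,r_2\}\le\ln r_1+\ln r_2-\ln^+(\tau/\Lambda),
$$
so $I\le I_1+I_2-\tau$.

In a parallel composition, $k=k_1+k_2$. With the convention $\alpha_1(0)=\alpha_2(0)=0$,
$$
\alpha(\Lambda)=\min_{\Lambda_1+\Lambda_2=\Lambda}\max\{\alpha_1(\Lambda_1),\alpha_2(\Lambda_2)\},
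$$
and likewise for $\kappa_\tau$. Since $\Lambda_1,\Lambda_2\le\Lambda$, the first inequality is inherited. The formula also shows that the finite quantities $|\{\alpha\le a\}|$ and $|\{\kappa_\tau\le a\}|$ add over the two components. As in Lemma 1, $I$ is the integral of their difference against $da/a$, so $I=I_1+I_2$.

By (8) and (10), inequality (9) holds with $k$ in place of $m$. Take $\tau=L/k$. ∎

A tree leading to $n$ servers therefore has worst geometric mean $n$, however many congestible links it contains.

### B. M/M/1 queues at bounded distance

The placements in Theorem 1 use widely separated delays. We now limit their spread, for parallel servers with $\ell_i(z)=d_i+1/(\mu_i-z)$. Let $\Gamma(n,\Delta)$ be the supremum of $G$ over systems of at most $n$ such servers, with arbitrary capacities, that satisfy
$$
M\,(\max_i d_i-\min_i d_i)\le\Delta .
$$
Define
$$
A=\ln(1+\Delta),\qquad B=\ln^+\frac n{1+\Delta},\qquad W=A+B/e .
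$$

**Theorem 5.** *If $n\to\infty$ and $\ln(1+\Delta)=o(n)$, then*
$$
\Gamma(n,\Delta)=(1+o(1))\Big(\frac Ae+\frac B{e^2}\Big).
$$
*In particular, $\Gamma(n,0)=(e^{-2}+o(1))\ln n$.*

*Proof.* Note that $W\ge(\ln n)/e\to\infty$.

**Upper bound.** We show that, for all $n$ and $\Delta$ and all $0<\varepsilon\le1/2$,
$$
G\le\frac{e^{2\varepsilon-1}}{1-\varepsilon}\Big(W+\frac3\varepsilon\Big). \tag{11}
$$
The choice $\varepsilon=W^{-1/2}$ then gives the required bound.

Rescale time so that $M=1$. Subtracting the smallest delay from all delays preserves both allocations and cannot decrease $\eta$. We may thus assume $0\le d_i\le\Delta$.

The optimum is the NEP for the marginal latencies $h_i(z)=d_i+\mu_i/(\mu_i-z)^2$, and its multiplier $\gamma=\alpha_h$ satisfies $C'=\gamma$. With $v=\ln C$ we have $\eta=\Lambda v'\alpha/\gamma$, so
$$
\ln G=-1+\int_0^1\ln v'\,d\Lambda-\int_0^1\ln\frac\gamma\alpha\,d\Lambda. \tag{12}
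$$
All terms are finite, by Corollary 1, Lemma 1 and $1\le h_i/\ell_i\le\mu_i/(\mu_i-z)$.

Put $T=(1+\Delta)/\varepsilon$ and $\theta=|\{\alpha>T\}|$. By (1), $\theta=\sum_i|E_i|$, where $E_i=\{z:\ell_i(z)>T\}$ is an interval ending at $\mu_i$. On $E_i$ we have $d_i\le\varepsilon\ell_i$, and hence $h_i/\ell_i\ge(1-\varepsilon)\mu_i/(\mu_i-z)$. The mean of $\ln\frac{\mu_i}{\mu_i-z}$ on $E_i$ is $1+\ln(\mu_i/|E_i|)\ge1$. Lemma 1 gives
$$
\int_0^1\ln\frac\gamma\alpha\,d\Lambda\ge\theta+\ln(1-\varepsilon). \tag{13}
$$

Every latency is at least one, and at the NEP some server has spare capacity at least $(1-\Lambda)/n$. Since $n+\Delta\le2e^{A+B}\le Te^B$,
$$
\Lambda\le C\le\alpha\le\Delta+\frac n{1-\Lambda}\le\frac{Te^B}{1-\Lambda}. \tag{14}
$$
Define
$$
p(u)=\varepsilon(-u)_++\mathbf 1[u>\ln T]+\varepsilon(u-\ln T-B)_+ .
$$
By (14), $\int_0^1p(v)\,d\Lambda\le\theta+2\varepsilon$. Also,
$$
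\int_{\mathbb R}e^{-p(u)}du=\frac1\varepsilon+\ln T+\frac Be+\frac1{e\varepsilon}\le W+\frac3\varepsilon .
$$
Jensen's inequality applied to $e^{-p(v)}v'$ now gives
$$
\int_0^1\ln v'\,d\Lambda\le\ln(W+3/\varepsilon)+\theta+2\varepsilon .
$$
Substituting this and (13) into (12) cancels $\theta$ and proves (11).

**Lower bound.** Fix $0<\delta<1/4$. Implied constants below may depend on $\delta$. Let $c=\delta/W$, $c'=c/e$, $J=\lfloor A/\delta\rfloor$ and $J'=\lfloor B/\delta\rfloor$. We arrange servers in tiers, each with a *level* $u$:

- Remote tier $j=1,\dots,J$ has level $u=j\delta$. It is one server of capacity $c$ and delay $e^u-1$.
- Slow tier $j=1,\dots,J'$ has level $u=A+j\delta$. It consists of $\lceil c'e^u\rceil$ equal servers of total capacity $c'$ and zero delay.

There are $O(W)$ tiers, $1-2c\le M\le1$, and all delays are at most $\Delta$. If slow tiers exist, then $e^{A+B}=n$. The number of servers is therefore $O(A+\ln n+n/W)=o(n)$, so the system is allowed for large $n$.

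A tier of $N$ servers with total capacity $\hat c$ and delay $d$, evenly loaded with total traffic $x$, has latency $d+N/(\hat c-x)\ge e^u$. Put $w=\ln\alpha$, and call a load *regular* if
$$
w\in[5\ln W,\,A-2]\quad\text{or}\quad w\in[A+5\ln W,\,A+B-2].
$$
Either interval may be empty.

*Almost all loads are regular.* Let $Q(w)$ be the total capacity of the tiers of level at most $w$. Over an interval of length $r$, it varies by $O((r+1)/W)$. At the NEP, tiers of level above $w$ are idle. A tier of level $u\le w-2\ln W$ has $N\le2e^u$ and $d\le e^w/2$, so its spare capacity is at most $N/(e^w-d)\le4W^{-2}$. Thus
$$
\Lambda=Q(w)+O(\ln W/W).
$$
The excluded values of $w$ lie in $(-\infty,5\ln W]$, $[A-2,A+5\ln W]$ or $[A+B-2,\infty)$. On each of these, $Q$ varies by $O(\ln W/W)$. The regular loads therefore have measure $1-O(\ln W/W)$.

*Case $5\ln W\le w\le A-2$.* Only the first $j=\lfloor w/\delta\rfloor\le J-1$ remote servers can be active, so $\Lambda\le jc$. Spread the load evenly over the first $j+1$ remote servers. Each has spare capacity at least $c/(j+1)$. Using $\delta/(1-e^{-\delta})\le e^\delta$ and $\alpha\ge W^5$,
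$$
C\le c\sum_{i=1}^{j+1}e^{i\delta}+(j+1)^2\le\big(e^{2\delta}+o(1)\big)\frac\alpha W .
$$

*Case $A+5\ln W\le w\le A+B-2$.* Put $\sigma=1+4\delta<2$, and $t_j=w-A-j\delta$ for $j\in\mathbb Z$. At the NEP, slow tier $j$ carries at most $c'(1-e^{-t_j})_+$. Assign it instead
$$
y_j=c'\big(1-e^{-(t_j+\sigma)/2}\big)_+ .
$$
We use the fact that a Riemann sum of mesh $\delta$ differs from the integral by at most $\delta$ times the total variation. The function
$$
f(t)=(1-e^{-(t+\sigma)/2})_+-(1-e^{-t})_+
$$
has integral $\sigma-1=4\delta$ and variation at most $2$. Hence $\sum_{j\in\mathbb Z}f(t_j)\ge2$. Terms with $j>J'$ vanish because $t_j<-\sigma$, and terms with $j\le0$ are nonpositive because $t_j\ge\sigma$. The slow tiers thus carry at least $2c'$ more traffic than at the NEP.

If $J\ge1$, spread traffic $Jc-2c'$ evenly over the remote servers. This costs at most $e^A+O(W^2)=o(\alpha/W)$. The total assigned is at least $\Lambda$, and discarding any excess lowers the cost.

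Let $g(t)=(e^{-t/2}-e^{-t})_+$, which has integral $1$ and variation $1/2$. Slow tier $j$ has $N\le c'\alpha e^{-t_j}+1$ servers, so its cost is
$$
\frac{Ny_j}{c'-y_j}=N\big(e^{(t_j+\sigma)/2}-1\big)_+\le c'e^\sigma\alpha\,g(t_j+\sigma)+O(\sqrt\alpha).
$$
Summing over $j$, and using $c'e^\sigma/\delta=e^{4\delta}/W$ and $\alpha\ge W^5$,
$$
C\le(1+\delta)e^{4\delta}\frac\alpha W+O(W\sqrt\alpha)+o\Big(\frac\alpha W\Big)\le\big(e^{5\delta}+o(1)\big)\frac\alpha W .
$$

Both cases are uniform in the load. For large $n$ we therefore have $\eta\ge e^{-6\delta}W\Lambda$ at every regular load, and $\eta\ge1$ elsewhere. Since $M\le1$,
$$
\ln G\ge\int_0^M\ln\eta\,d\Lambda\ge\Big(1-O\Big(\frac{\ln W}W\Big)\Big)\ln W-1-6\delta=\ln\frac We-6\delta-o(1).
$$
Let $\delta\to0$. ∎

**Corollary 3.** *Uniformly in $n\ge2$ and $\Delta\ge0$, $\ \Gamma(n,\Delta)=\Theta(\min\{n,\ln(n+\Delta)\})$.*

*Proof.* We have $W=\Theta(\ln(n+\Delta))$. The upper bound follows from Corollary 1 and from (11) with $\varepsilon=1/2$.

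By Theorem 5, there are $n_0$ and $\varepsilon_0>0$ such that $\Gamma(n,\Delta)\ge W/(2e)$ whenever $n\ge n_0$ and $A\le\varepsilon_0n$. For $n\ge n_0$ and larger $A$, monotonicity in $\Delta$ gives $\Gamma(n,\Delta)\ge\varepsilon_0n/(2e)$. For $n<n_0$, use $\Gamma\ge1$. ∎

## V. Performance evaluation

The values in this section are direct evaluations of the formulas; we ran no experiments.

**A peak at half load.** Take two M/M/1 servers of $1000$ services/s, with delays $0$ and $100$ ms, and let $\Lambda=1000$ tasks/s. The NEP must use the remote server, so its total cost exceeds $100$. The allocation $(900,100)$ costs $9+10+1/9$. Hence $\eta>5$ at utilization $1/2$, although the bound for two servers without delays is $2$. Corollary 1 shows that this system still has $G\le2$.

**The server sets of [1].** Corollary 1 gives the following values.

| Scenario in [1] | Capacities (services/s) | $H(q)$ | $\sup_{\mathbf d}G$ |
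|---|---|---|---|
| 0 | 4.66, 5.00, 10.20 | 1.030 | 2.80 |
| 1 and 3 | 15, 9, 20 | 1.050 | 2.86 |
| 2 | 300, 100, 200 | 1.011 | 2.75 |

Scenarios 1 and 3 differ only in the variance of the service times, so they share one value. For the placement used in Scenario 1, the peak reported in [1] is below $1.15$. Sufficiently separated delays raise even the geometric mean of those servers arbitrarily close to $e^{H(q)}\approx2.86$. The low PoA in that scenario thus depends on the placement.

## VI. Conclusions

Placement can make selfish server selection arbitrarily inefficient at particular loads. For parallel queues, however, the worst load average of the logarithm of the PoA is exactly the entropy of the capacity shares. Guarantees that are independent of the latency functions persist with shared links, as long as there is one origin and one destination. For $n$ M/M/1 servers, a geometric mean of order $n$ requires the product of capacity and delay spread to be exponential in $n$. If that product is polynomial in $n$, the geometric mean is $O(\ln n)$.

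We have not determined $\Gamma(\mathcal N)$ exactly beyond series-parallel networks, nor the best constants in the bounds on the fraction of inefficient loads. Systems with several user groups, each seeing different delays to the same servers, also remain open.
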